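\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[left=2cm,top=2cm,right=2cm,bottom=2cm,nohead]{geometry}
\newtheorem{de}{Definition}[section]
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fin}{\begin{flushright}$\Box$\end{flushright}}

\title{When Do Orthogonal Strips Minimise a Radial Correlation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Given a radial probability measure on $\R^n$ and two numbers $a,b\in(0,1)$, we ask which symmetric convex sets of measures $a$ and $b$ have the smallest intersection. Fix the law of $\log|x|$, assume that it has a density with Lipschitz logarithm, and keep $a,b$ in a compact subset of $(0,1)$. Our main result is that, in all large dimensions, the minimisers are exactly the pairs of orthogonal strips. For scale mixtures of Gaussian measures, orthogonal strips are minimisers for all $n\geq2$ and all $a,b$. For the Cauchy measure $\nu$ this gives the sharp inequality
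\[
\sin\big(\tfrac{\pi}{2}\nu(K\cap L)\big)\geq\sin\big(\tfrac{\pi}{2}\nu(K)\big)\sin\big(\tfrac{\pi}{2}\nu(L)\big).
\]
We also show that Memarian's planar strip criterion, in the form in which he applies it, does not imply the correlation inequality in any dimension $n\geq4$.
\end{abstract}

\section{Introduction}

Let $n\geq2$ and let $\mu=g(|x|)\,dx$ be a \emph{radial probability measure} on $\R^n$. By a \emph{symmetric convex set} we mean a closed convex set $K=-K$ which has non-empty interior and is different from $\R^n$. It may be unbounded. The simplest examples are the \emph{strips} $\{x:|x\cdot u|\leq h\}$, where $u$ is the unit normal and $h>0$ is the \emph{half-width}. Two strips are orthogonal if their normals are. Following Memarian \cite{mem}, we say that a probability measure has the \emph{correlation property} if
\begin{equation}\label{eqn:cor}
\mu(K\cap L)\geq\mu(K)\mu(L)
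\end{equation}
for all symmetric convex sets $K,L$.

The approach of \cite{mem} to (\ref{eqn:cor}) is to compare a pair of sets in $\R^n$ with a pair of strips in an auxiliary weighted plane. One can also compare the pair with strips of $\R^n$ itself. This leads to an extremal problem which is finer than (\ref{eqn:cor}).

\emph{Question}:

When $\mu(K)$ and $\mu(L)$ are prescribed, how small can $\mu(K\cap L)$ be? Is the minimum attained by two orthogonal strips?

For the Gaussian measure, (\ref{eqn:cor}) was proved by Pitt \cite{pitt} in the plane and by Royen \cite{roy} in general. Other proofs are given in \cite{mil} and \cite{cou}. In this case the minimum is the product. Nakamura and Tsuji \cite{nt} showed that it is attained exactly by cylinders with bases in orthogonal subspaces, so strips play no special role. Figalli, Maggi and Pratelli \cite{fmp} proved that, for radial measures in the plane, the quotient of the two sides of (\ref{eqn:cor}) is minimised among strips. Eskenazis, Nayar and Tkocz \cite{ent} extended (\ref{eqn:cor}) to classes of Gaussian mixtures. These include the Cauchy measure, for which (\ref{eqn:cor}) had been conjectured in \cite{memcauchy}. For $n\geq3$, we know of no earlier determination of the minimum for a non-Gaussian radial density.

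Let $r_K$ be the radius of the largest centred ball contained in a symmetric convex set $K$. This ball touches $\partial K$ at some point $r_Ku$, where $K$ is supported by the tangent hyperplane of the ball. Hence
\[
K\subset S_K:=\{x:|x\cdot u|\leq r_K\}.
\]
We use the measure of $S_K\setminus K$ as the distance from $K$ to the strips. Our main result reads as follows.

\begin{theo}\label{main}
Let $f$ be a positive probability density on $\R$ such that $\log f$ is Lipschitz, and let $0<\varepsilon<1/2$. There exist $n_0$ and $c>0$, depending only on $f$ and $\varepsilon$, with the following property.

Let $n\geq n_0$ and let $\mu_n$ be the radial probability measure on $\R^n$ under which $\log|x|$ has density $f$. Let $K,L$ be symmetric convex sets with $\mu_n(K),\mu_n(L)\in[\varepsilon,1-\varepsilon]$. Let $P,Q$ be orthogonal strips with $\mu_n(P)=\mu_n(K)$ and $\mu_n(Q)=\mu_n(L)$. Then
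\[
\mu_n(K\cap L)\geq\mu_n(P\cap Q)+c\,\big(\mu_n(S_K\setminus K)+\mu_n(S_L\setminus L)\big).
\]
Moreover, $\mu_n(K\cap L)=\mu_n(P\cap Q)$ if and only if $K$ and $L$ are orthogonal strips.
\end{theo}

Although the dimension is assumed large, the conclusion has no error term. The measures $\mu_n$ need not be mixtures of Gaussian measures. For instance, $f(t)=e^{-|t|}/2$ gives a density which is not smooth away from the origin. Some assumption on the radial law is necessary, as Section \ref{bounded} shows.

For mixtures, the restrictions on the dimension and on the measures of the sets disappear. Let $\gamma_n$ be the standard Gaussian measure. For a probability measure $m$ on $(0,\infty)$, the \emph{scale mixture} $\mu_m$ is defined by
\begin{equation}\label{eqn:mix}
\mu_m(A)=\int_0^\infty\gamma_n(sA)\,dm(s).
\end{equation}

\begin{theo}\label{mixture}
Let $n\geq2$, let $\mu_m$ be a scale mixture and let $K,L$ be symmetric convex sets. If $P,Q$ are orthogonal strips with $\mu_m(P)=\mu_m(K)$ and $\mu_m(Q)=\mu_m(L)$, then
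\[
\mu_m(K\cap L)\geq\mu_m(P\cap Q).
\]
If $m$ is not a point mass, equality holds only when $K$ and $L$ are orthogonal strips.
\end{theo}

Theorem \ref{mixture} comes from Royen's theorem and the S-inequality of Lata{\l}a and Oleszkiewicz \cite{lo}. To get beyond mixtures, we prove a stability estimate for it which is \emph{linear} in the distance to the strips and \emph{independent of the dimension}.

Section \ref{idea} outlines the argument. Section \ref{dil} studies Gaussian measures of dilates, and Section \ref{mixsec} proves Theorem \ref{mixture} and its stable form. Theorem \ref{main} is proved in Section \ref{proof}. Section \ref{cauchysec} gives the sharp Cauchy correlation inequality and deduces the correlation property for a family of non-radial measures. Section \ref{epi} contains two counterexamples, one of which concerns the main theorem of \cite{mem}.

\section{Acknowledgement}

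The question was suggested by the role of strips in \cite{mem} and \cite{fmp}. No result of \cite{mem} is used. The idea of applying Royen's theorem at each scale of a mixture is taken from \cite{ent}. The single sign change in Lemma \ref{cross} is the device by which moment inequalities are deduced from the S-inequality in \cite{lo}. The comparison on circles in Lemma \ref{two} is that of \cite{fmp}. Mixtures of measures were used to study the correlation property by Lewis and Pritchard \cite{lp}, and the example of Section \ref{criterion} is in their spirit.

\section{Idea of the Proof of Theorem \ref{main}}\label{idea}

In high dimension the norm of a Gaussian vector is nearly constant. As a result, the density of $\mu_n$ is within a factor $1\pm\eta$ of that of a scale mixture, with $\eta\to0$. Together with Theorem \ref{mixture}, this shows that orthogonal strips are optimal up to an error of order $\eta$. The difficulty is to remove this error.

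Let $d$ be the sum of the distances from $K$ and $L$ to the strips. If $d=0$ there is no error, because the orthogonal position of two strips is optimal for every radial measure. In general the error is therefore of order $\eta d$ only. It can be absorbed if Theorem \ref{mixture} holds with a gain $cd$, where $c$ does not depend on the dimension. A gain of order $d^2$ would not be enough.

To find the gain, we attach to $K$, at each scale $s$, the half-width $p_K(s)$ of the strip which has the same Gaussian measure as $K$ at that scale. The S-inequality says that $p_K$ is non-decreasing, and the gain is controlled by how much $p_K$ varies. We show that $p_K$ covers a definite part of its distance to $r_K$ within a bounded range of scales.

\subsection{The Scheme in Brief}
\begin{itemize}
\item Lemmas \ref{far} and \ref{near} show that $p_K$ moves towards $r_K$. They treat the sets which are far from a strip and close to a strip, respectively.
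\item Lemma \ref{stable} turns this into a linear gain for scale mixtures.
\item Lemma \ref{two} settles the case of two strips for all radial measures.
\item Theorem \ref{perturb} combines the last two lemmas to treat radial perturbations of a mixture.
\end{itemize}

\section{Gaussian Measures of Dilates}\label{dil}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\Psi=2\Phi-1$, and $B$ for the closed Euclidean unit ball. A strip of half-width $h$ has Gaussian measure $\Psi(h)$. We use four known results.
\begin{itemize}
\item \emph{Royen's theorem} \cite{roy}. For symmetric convex sets $K,L$, one has $\gamma_n(K\cap L)\geq\gamma_n(K)\gamma_n(L)$.
\item \emph{The S-inequality} \cite{lo}. If $K$ is a symmetric convex set and $\gamma_n(K)=\Psi(h)$, then $\gamma_n(tK)\geq\Psi(th)$ for all $t\geq1$.
\item \emph{Gaussian isoperimetry} \cite{bor,st}. If $A$ is closed and $\gamma_n(A)=\Phi(z)$, then $\gamma_n(A+tB)\geq\Phi(z+t)$ for all $t\geq0$.
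\item \emph{Pr\'ekopa's theorem} \cite{pre}. Marginals of log-concave functions are log-concave.
\end{itemize}

\begin{de}[Apparent half-width]
For a symmetric convex set $K$ and $s>0$, the number $p_K(s)>0$ is defined by
\[
\gamma_n(sK)=\Psi\big(s\,p_K(s)\big).
\]
\end{de}

The function $p_K$ is continuous. It is non-decreasing by the S-inequality, and $p_K\leq r_K$ because $K\subset S_K$.

\begin{lem}\label{far}
For $0<s_1\leq s$,
\[
p_K(s)\geq\Big(1-\frac{s_1}{s}\Big)r_K+\frac{\Phi^{-1}(\gamma_n(s_1K))}{s}.
\]
In particular, $p_K(s)\to r_K$ as $s\to\infty$.
\end{lem}

\emph{Proof of Lemma \ref{far}}:

By convexity, $sK\supset s_1K+(s-s_1)r_KB$. Since $\Phi\geq\Psi$, Gaussian isoperimetry gives
\[
\Phi(s\,p_K(s))\geq\gamma_n(sK)\geq\Phi\big(\Phi^{-1}(\gamma_n(s_1K))+(s-s_1)r_K\big).
\]
\fin

\subsection{A Contraction Lemma Near the Strips}

The bound of Lemma \ref{far} loses a term of order $1/s$, even when $K$ is a strip. For sets close to a strip we need an estimate without such a loss.

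\begin{lem}\label{near}
For all $0<r_0\leq r_1$ there exists $\delta\in(0,1]$, independent of the dimension, with the following property. If $K$ is a symmetric convex set with $r_K\in[r_0,r_1]$ and $r_K-p_K(1)\leq\delta$, then
\[
r_K-p_K(16)\leq\frac14\big(r_K-p_K(1)\big).
\]
\end{lem}

\emph{Proof of Lemma \ref{near}}:

Write $r=r_K$ and $\lambda=16$. Choose coordinates $(x,y)\in\R\times\R^{n-1}$ in which $S_K=\{|x|\leq r\}$. For $|x|\leq r$ put
\[
K_x=\{y:(x,y)\in K\},\qquad e_s(x)=1-\gamma_{n-1}(sK_x).
\]
Each $K_x$ is a closed convex set containing $0$, and $K_{-x}=-K_x$. Consider
\[
D(s)=\gamma_n\big(s(S_K\setminus K)\big)=2\int_0^r s\,\varphi(sx)\,e_s(x)\,dx.
\]
We also have $D(s)=\Psi(sr)-\Psi(s\,p_K(s))$, and therefore
\begin{equation}\label{eqn:D}
2s\,\varphi(sr)\,(r-p_K(s))\leq D(s)\leq2s\,\varphi(s\,p_K(s))\,(r-p_K(s)).
\end{equation}
Fix $\tau\in(0,r_0/\lambda]$ with $e^{\lambda^2r_1\tau}\leq3/2$. We split the integral defining $D(\lambda)$ at $r-\tau$.

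\emph{Sections close to the boundary of the strip.} Let $r-\tau\leq x\leq r$, and put $x'=r-\lambda(r-x)\in[0,r]$. The point $(r,0)$ belongs to $K$. So for every $y\in K_{x'}$,
\[
\Big(x,\frac y\lambda\Big)=\Big(1-\frac1\lambda\Big)(r,0)+\frac1\lambda(x',y)\in K.
\]
Thus $K_{x'}\subset\lambda K_x$ and $e_\lambda(x)\leq e_1(x')$. By the choice of $\tau$, we have $\varphi(\lambda x)\leq\frac32\varphi(\lambda r)$. Since $dx'=\lambda\,dx$, we obtain
\begin{equation}\label{eqn:edge}
2\int_{r-\tau}^r\lambda\,\varphi(\lambda x)\,e_\lambda(x)\,dx
\leq\frac32\,\varphi(\lambda r)\cdot2\int_0^re_1(x')\,dx'
\leq\frac32\,\frac{\varphi(\lambda r)}{\varphi(r)}\,D(1).
\end{equation}

\emph{The other sections.} By Pr\'ekopa's theorem, the even function $x\mapsto\gamma_{n-1}(K_x)$ is log-concave. Hence $e_1$ is non-decreasing on $[0,r]$. For $0\leq x\leq r-\tau$, this and (\ref{eqn:D}) give
\begin{equation}\label{eqn:small}
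e_1(x)\leq\frac{D(1)}{2\tau\varphi(r_1)}\leq\frac{\varphi(0)}{\tau\varphi(r_1)}\,\delta.
\end{equation}
Take $\delta$ so small that the right-hand side is less than $1/2$.

If $e_1(x)=0$, then $e_\lambda(x)=0$. Otherwise write $e_1(x)=1-\Phi(z)$ with $z>0$. The set $K_x$ contains $zB$, for if it did not, it would lie in a half-space of measure less than $\Phi(z)$. Hence $\lambda K_x\supset K_x+(\lambda-1)zB$, and isoperimetry gives
\[
e_\lambda(x)\leq1-\Phi(\lambda z).
\]
This is the dilation bound of Landau and Shepp \cite{ls}. The quotient $(1-\Phi(\lambda z))/(1-\Phi(z))$ tends to $0$ as $z\to\infty$. By (\ref{eqn:small}), we may therefore choose $\delta$, depending only on $r_0$ and $r_1$, so that
\[
e_\lambda(x)\leq\frac{\varphi(\lambda r_1)}{2\lambda\,\varphi(0)}\,e_1(x)\qquad(0\leq x\leq r-\tau).
\]
Using $\varphi(\lambda x)\leq\varphi(x)$, we get
\begin{equation}\label{eqn:bulk}
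2\int_0^{r-\tau}\lambda\,\varphi(\lambda x)\,e_\lambda(x)\,dx\leq\frac12\,\frac{\varphi(\lambda r)}{\varphi(r)}\,D(1).
\end{equation}

The sum of (\ref{eqn:edge}) and (\ref{eqn:bulk}) is $D(\lambda)\leq2\varphi(\lambda r)D(1)/\varphi(r)$. By (\ref{eqn:D}),
\[
r-p_K(\lambda)\leq\frac2\lambda\,\frac{\varphi(p_K(1))}{\varphi(r)}\,(r-p_K(1))\leq\frac{e^{r_1\delta}}{8}\,(r-p_K(1)).
\]
It remains to require that $e^{r_1\delta}\leq2$.
\fin

\section{The Extremal Problem for Scale Mixtures}\label{mixsec}

\subsection{Pairs of Strips}

\begin{lem}\label{two}
Let $\nu$ be a finite measure on $\R^n$ with a radial density. Let $S,T$ be strips, and let $S^*,T^*$ be orthogonal strips with the same respective half-widths. Then $\nu(S\cap T)\geq\nu(S^*\cap T^*)$. The inequality is strict if the density is positive almost everywhere and $S,T$ are not orthogonal.
\end{lem}

\emph{Proof of Lemma \ref{two}}:

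After rotating $S^*,T^*$, we may assume that the four normals lie in one plane. Projecting onto this plane reduces the problem to $n=2$. Let $h,k$ be the half-widths, and let $\sigma_t$ be the uniform probability measure on the circle of radius $t$. Then
\[
\sigma_t(S\cap T)\geq\max\{\sigma_t(S)+\sigma_t(T)-1,\,0\}.
\]
The right-hand side does not depend on the normals. It equals $\sigma_t(S^*\cap T^*)$, because $S^*\cup T^*$ covers the circle when $t^2\leq h^2+k^2$, and $S^*\cap T^*$ misses the circle when $t^2>h^2+k^2$. Integration in $t$ proves the inequality.

Suppose that the normals of $S$ and $T$ have inner product $\rho\neq0$. Then $S\cap T$ is either a strip, or a parallelogram with a vertex of squared norm $(h^2+k^2+2|\rho|hk)/(1-\rho^2)>h^2+k^2$. In both cases $S\cap T$ has positive area outside the disc of radius $\sqrt{h^2+k^2}$. This gives the strict inequality.
\fin

\subsection{General Pairs}

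Let $\mu_m$ be a scale mixture, and let $K,L,P,Q$ be as in Theorem \ref{mixture}. The half-widths $p,q$ of $P,Q$ are determined by
\begin{equation}\label{eqn:pq}
\int\Psi(ps)\,dm(s)=\mu_m(K),\qquad\int\Psi(qs)\,dm(s)=\mu_m(L).
\end{equation}
Moreover, $\mu_m(P\cap Q)=\int\Psi(ps)\Psi(qs)\,dm(s)$. These three integrals do not involve the dimension.

\begin{lem}\label{cross}
There exists $s_0>0$ such that $p_K(s_0)=p$ and
\[
\mu_m(K\cap L)-\mu_m(P\cap Q)\geq\int\big|\Psi(s\,p_K(s))-\Psi(sp)\big|\,\big|\Psi(qs)-\Psi(qs_0)\big|\,dm(s).
\]
\end{lem}

\emph{Proof of Lemma \ref{cross}}:

Put $h_K(s)=\gamma_n(sK)-\Psi(ps)$ and $h_L(s)=\gamma_n(sL)-\Psi(qs)$. The function $h_K$ is continuous and has integral zero, so it vanishes at some $s_0$. Since $p_K$ is non-decreasing, $h_K\leq0$ on $(0,s_0]$ and $h_K\geq0$ on $[s_0,\infty)$. Hence every bounded non-decreasing function $F$ satisfies
\begin{equation}\label{eqn:cheb}
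\int h_KF\,dm=\int h_K\,(F-F(s_0))\,dm=\int|h_K|\,|F-F(s_0)|\,dm\geq0.
\end{equation}
In the same way, $\int h_LF\,dm\geq0$. Royen's theorem, applied to $sK$ and $sL$, gives
\begin{align*}
\mu_m(K\cap L)-\mu_m(P\cap Q)&\geq\int\big(\gamma_n(sK)\gamma_n(sL)-\Psi(ps)\Psi(qs)\big)\,dm(s)\\
&=\int h_K(s)\Psi(qs)\,dm(s)+\int h_L(s)\gamma_n(sK)\,dm(s).
\end{align*}
The last integral is non-negative, and (\ref{eqn:cheb}) applies to the one before it.
\fin

\emph{Proof of Theorem \ref{mixture}}:

The inequality follows from Lemma \ref{cross}. Suppose that equality holds and that $m$ is not a point mass. By the same lemma, $p_K(s_1)=p$ for some $s_1\neq s_0$. By monotonicity, $\gamma_n(sK)=\Psi(ps)$ for all $s$ between $s_0$ and $s_1$. Both sides are real-analytic on $(0,\infty)$, since
\[
\gamma_n(sK)=(2\pi)^{-n/2}s^n\int_Ke^{-s^2|x|^2/2}\,dx.
\]
So $p_K$ is identically equal to $p$, and Lemma \ref{far} gives $p=r_K$. Thus $\gamma_n(K)=\gamma_n(S_K)$, which forces $K=S_K$. In the same way, $L=S_L$. These two strips are orthogonal by Lemma \ref{two}.
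\fin

\subsection{Linear Stability}

We say that $m$ has \emph{full support} if it gives positive mass to every non-empty open subinterval of $(0,\infty)$.

\begin{lem}\label{stable}
Let $m$ have full support and let $0<\varepsilon<1/2$. There exists $c>0$, depending only on $m$ and $\varepsilon$, with the following property. If, in Theorem \ref{mixture}, $\mu_m(K)$ and $\mu_m(L)$ belong to $[\varepsilon,1-\varepsilon]$, then
\[
\mu_m(K\cap L)\geq\mu_m(P\cap Q)+c\,\big(\mu_m(S_K\setminus K)+\mu_m(S_L\setminus L)\big).
\]
\end{lem}

\emph{Proof of Lemma \ref{stable}}:

All constants in this proof depend only on $m$ and $\varepsilon$. By (\ref{eqn:pq}), $p$ and $q$ lie in a fixed interval $[p_0,p_1]\subset(0,\infty)$. Write $r=r_K$, so that $r\geq p$, and put $d=\min\{r-p,1\}$. Since $2t\varphi(t)\leq1$ for all $t\geq0$,
\[
\mu_m(S_K\setminus K)=\int\big(\Psi(rs)-\Psi(ps)\big)\,dm(s)\leq(r-p)\int2s\,\varphi(ps)\,dm(s)\leq\frac{r-p}{p_0}.
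\]
This measure is also at most $1$. Therefore
\begin{equation}\label{eqn:dist}
\mu_m(S_K\setminus K)\leq\max\{1,1/p_0\}\,d.
\end{equation}

Let $\delta$ be given by Lemma \ref{near} for $r_0=p_0$ and $r_1=p_1+1$. Choose $s_1>0$ with $m((s_1,\infty))\leq\varepsilon/2$. Then choose $s_2\geq s_1$ with
\[
\frac{s_1(p_1+1)+|\Phi^{-1}(\varepsilon/2)|}{s_2}\leq\frac\delta4.
\]

\emph{Claim}: One of the three intervals $[s_2,2s_2]$, $[1/2,1]$, $[16,17]$, which we call $I$, satisfies
\[
|p_K(s)-p|\geq\delta d/4\qquad\text{for all }s\in I.
\]

\emph{Proof of the claim}:
\begin{itemize}
\item Suppose that $r-p\geq\delta/2$. We have $\varepsilon\leq\mu_m(K)\leq\gamma_n(s_1K)+\varepsilon/2$. So for $s\geq s_2$, Lemma \ref{far} gives
\[
p_K(s)\geq\Big(1-\frac{s_1}s\Big)\Big(p+\frac\delta2\Big)+\frac{\Phi^{-1}(\varepsilon/2)}s\geq p+\frac\delta4.
\]
Take $I=[s_2,2s_2]$.
\item Suppose that $r-p<\delta/2$, so that $d=r-p$, and that $r-p_K(1)\geq2d$. For $s\leq1$ we then have $p_K(s)\leq p_K(1)\leq p-d$. Take $I=[1/2,1]$.
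\item Suppose that $r-p<\delta/2$ and $r-p_K(1)<2d$. Then $r\in[r_0,r_1]$ and $r-p_K(1)<\delta$. Lemma \ref{near} gives $r-p_K(16)\leq d/2$. Hence $p_K(s)\geq p+d/2$ for $s\geq16$. Take $I=[16,17]$.
\end{itemize}
This proves the claim.

For $s\in I$, the interval between $p$ and $p_K(s)$ contains a subinterval of $[0,p_1+1]$ of length $\delta d/4$. Consequently
\[
\big|\Psi(s\,p_K(s))-\Psi(sp)\big|\geq2s\,\varphi\big(s(p_1+1)\big)\,\frac{\delta d}4\geq c_1d\qquad(s\in I),
\]
with $c_1>0$. By Lemma \ref{cross},
\[
\mu_m(K\cap L)-\mu_m(P\cap Q)\geq c_1d\,\min_{q'\in[p_0,p_1],\ \alpha\in[0,1]}\ \int_I|\Psi(q's)-\alpha|\,dm(s).
\]
The integral is continuous in $(q',\alpha)$. It is positive, because the integrand vanishes for at most one $s$ and $m$ has full support. So the minimum is positive for each of the three intervals. With (\ref{eqn:dist}), we obtain
\[
\mu_m(K\cap L)-\mu_m(P\cap Q)\geq c_2\,\mu_m(S_K\setminus K),\qquad c_2>0.
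\]
Exchange $K$ and $L$, and average the two inequalities.
\fin

\emph{Remark}:

The order of the gain cannot be improved. If $S_K$ and $S_L$ are orthogonal, we may take $P\subset S_K$ and $Q\subset S_L$. Then
\[
\mu_m(K\cap L)\leq\mu_m(S_K\cap S_L)\leq\mu_m(P\cap Q)+\mu_m(S_K\setminus K)+\mu_m(S_L\setminus L).
\]

\section{Proof of Theorem \ref{main}}\label{proof}

We first prove a statement which holds in every dimension. It requires no regularity of the perturbation.

\begin{theo}\label{perturb}
Let $m$ have full support and let $0<\varepsilon<1/2$. There exist $\eta>0$ and $c>0$, depending only on $m$ and $\varepsilon$, with the following property. Let $n\geq2$ and let $\mu$ be a radial probability measure on $\R^n$ with
\begin{equation}\label{eqn:close}
(1-\eta)\mu_m\leq\mu\leq(1+\eta)\mu_m.
\end{equation}
Let $K,L$ be symmetric convex sets with $\mu(K),\mu(L)\in[\varepsilon,1-\varepsilon]$, and let $P,Q$ be orthogonal strips with $\mu(P)=\mu(K)$ and $\mu(Q)=\mu(L)$. Then
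\[
\mu(K\cap L)\geq\mu(P\cap Q)+c\,\big(\mu(S_K\setminus K)+\mu(S_L\setminus L)\big).
\]
Moreover, $\mu(K\cap L)=\mu(P\cap Q)$ if and only if $K$ and $L$ are orthogonal strips.
\end{theo}

\emph{Proof of Theorem \ref{perturb}}:

Let $c_0$ be the constant of Lemma \ref{stable} for $m$ and $\varepsilon/2$, and set $\eta=\min\{1/2,c_0/16\}$. Applying $\mu\leq2\mu_m$ to the sets and to their complements, we see that $\mu_m(K),\mu_m(L)\in[\varepsilon/2,1-\varepsilon/2]$. Put
\[
d_K=\mu_m(S_K\setminus K),\qquad d_L=\mu_m(S_L\setminus L),\qquad d=d_K+d_L.
\]
Let $P',Q'$ be the strips parallel to $P,Q$ with $\mu_m(P')=\mu_m(K)$ and $\mu_m(Q')=\mu_m(L)$. Their half-widths are at most $r_K$ and $r_L$, respectively. Lemma \ref{stable} gives
\begin{equation}\label{eqn:one}
\mu_m(K\cap L)\geq\mu_m(P'\cap Q')+c_0d.
\end{equation}

The measure $\nu=\mu-(1-\eta)\mu_m$ is radial, and $0\leq\nu\leq2\eta\mu_m$. By Lemma \ref{two},
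\begin{equation}\label{eqn:twoo}
\nu(K\cap L)\geq\nu(S_K\cap S_L)-2\eta d\geq\nu(P'\cap Q')-2\eta d.
\end{equation}
Multiply (\ref{eqn:one}) by $1-\eta$ and add (\ref{eqn:twoo}). This yields
\begin{equation}\label{eqn:three}
\mu(K\cap L)\geq\mu(P'\cap Q')+\big((1-\eta)c_0-2\eta\big)d.
\end{equation}

It remains to pass from $P',Q'$ to $P,Q$. Let $S'\subset S_K$ be the rotated copy of $P'$ which is parallel to $S_K$. Then
\[
\mu(P)-\mu(P')=\mu(K)-\mu(S')=\mu(S_K\setminus S')-\mu(S_K\setminus K).
\]
The last two sets both have $\mu_m$-measure $d_K$. By (\ref{eqn:close}), $|\mu(P)-\mu(P')|\leq2\eta d_K$. One of the strips $P,P'$ contains the other, so $\mu(P\,\triangle\,P')\leq2\eta d_K$. Likewise, $\mu(Q\,\triangle\,Q')\leq2\eta d_L$. Hence $\mu(P'\cap Q')\geq\mu(P\cap Q)-2\eta d$, and (\ref{eqn:three}) gives
\[
\mu(K\cap L)-\mu(P\cap Q)\geq\big((1-\eta)c_0-4\eta\big)d\geq\frac{c_0}4\,d.
\]
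Since $\mu\leq2\mu_m$, the required inequality holds with $c=c_0/8$.

If $\mu(K\cap L)=\mu(P\cap Q)$, then $d=0$, so $K$ and $L$ are strips. They are orthogonal by Lemma \ref{two}. The converse follows from rotation invariance.
\fin

\emph{Proof of Theorem \ref{main}}:

Let $R$ be a positive random variable such that $\log R$ has density $f$. Let $m$ be the law of $1/R$. It has full support and does not depend on $n$. If $G$ is a standard Gaussian vector in $\R^n$ independent of $R$, then $\mu_m$ is the law of $RG$. The statement of the theorem is invariant under dilations, so we may replace $\mu_n$ by the law $\mu$ of $\sqrt n\,RG/|G|$.

Put $\xi_n=\log(|G|/\sqrt n)$. The variable $\log(|x|/\sqrt n)$ has density $f$ under $\mu$, and density $t\mapsto\mathbb Ef(t-\xi_n)$ under $\mu_m$. Both measures are radial. If $\Lambda$ is a Lipschitz constant of $\log f$, it follows that
\[
\big(\mathbb Ee^{-\Lambda|\xi_n|}\big)\,\mu\leq\mu_m\leq\big(\mathbb Ee^{\Lambda|\xi_n|}\big)\,\mu.
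\]
Now $\xi_n\to0$ in probability. Also, for each real $t$ and $n>-t$,
\[
\mathbb Ee^{t\xi_n}=\Big(\frac2n\Big)^{t/2}\,\frac{\Gamma((n+t)/2)}{\Gamma(n/2)},
\]
which tends to $1$ as $n\to\infty$. The values $t=\pm2\Lambda$ show that $e^{\Lambda|\xi_n|}$ is bounded in $L^2$ for large $n$. Hence $\mathbb Ee^{\pm\Lambda|\xi_n|}\to1$. So (\ref{eqn:close}) holds for all $n\geq n_0(f,\varepsilon)$, and Theorem \ref{perturb} applies.
\fin

\section{A Sharp Form of the Cauchy Correlation Inequality}\label{cauchysec}

The Cauchy measure $\nu_n$ is the probability measure with density proportional to $(1+|x|^2)^{-(n+1)/2}$. It has the correlation property by \cite{ent}. The best possible lower bound for $\nu_n(K\cap L)$ is as follows.

\begin{theo}\label{cauchy}
For every $n\geq2$ and all symmetric convex sets $K,L\subset\R^n$,
\begin{equation}\label{eqn:sin}
\sin\Big(\frac\pi2\,\nu_n(K\cap L)\Big)\geq\sin\Big(\frac\pi2\,\nu_n(K)\Big)\,\sin\Big(\frac\pi2\,\nu_n(L)\Big).
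\end{equation}
Equality holds if and only if $K$ and $L$ are orthogonal strips.
\end{theo}

\emph{Proof of Theorem \ref{cauchy}}:

We have $\nu_n=\mu_m$, where $m$ is the law of the absolute value of a standard normal variable. The marginals of $\nu_n$ in dimensions one and two are $\nu_1$ and $\nu_2$. For orthogonal strips $P,Q$ of half-widths $p,q$, this gives
\[
\frac\pi2\,\nu_n(P)=\arctan p,\qquad\frac\pi2\,\nu_n(Q)=\arctan q,
\]
and
\[
\frac\pi2\,\nu_n(P\cap Q)=\int_0^p\!\!\int_0^q\frac{dy\,dx}{(1+x^2+y^2)^{3/2}}=\arcsin\frac{pq}{\sqrt{(1+p^2)(1+q^2)}}.
\]
Thus $P$ and $Q$ give equality in (\ref{eqn:sin}), and Theorem \ref{mixture} applies.
\fin

\emph{Remark}:

Central projection maps the normalised volume of a hemisphere of $\mathbb S^n$ to $\nu_n$, and it preserves convexity (see \cite{memcauchy}). So (\ref{eqn:sin}) holds for convex subsets of a hemisphere which are symmetric about its pole. The extremal pairs are perpendicular lunes. For example, two such sets which each fill half of the hemisphere share at least a third of it, whereas (\ref{eqn:cor}) guarantees a quarter.

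The gap between (\ref{eqn:sin}) and (\ref{eqn:cor}) is large enough to survive an arbitrary bounded change of density, up to an explicit threshold.

\begin{cor}\label{robust}
Let $n\geq2$ and let $\mu=w\,\nu_n$ be a probability measure, where $w$ is a positive measurable function, not necessarily radial or even. If
\[
\sup w\leq\sqrt{\pi/2}\,\inf w,
\]
then $\mu$ has the correlation property. For each $n\geq2$, the constant $\sqrt{\pi/2}$ cannot be increased.
\end{cor}

\emph{Proof of Corollary \ref{robust}}:

For $0<b<1$ put $k=\sin(\pi b/2)$ and $C(a)=\frac2\pi\arcsin(k\sin(\pi a/2))$. Then
\[
C'(a)=\frac z{\sqrt{1-k^2+z^2}},\qquad z=k\cos(\pi a/2).
\]
This is an increasing concave function of $z\geq0$, and $z$ is concave in $a\in[0,1]$. So $C'$ is concave, and so is $C(a)/a=\int_0^1C'(ta)\,dt$. Comparison with the values at $0$ and $1$ gives $C(a)/a\geq(1-a)k+ab$. For the same reason $\sin(\pi b/2)/b$ is concave in $b$, and $k/b\geq(1-b)\pi/2+b$. With $a=\nu_n(K)$ and $b=\nu_n(L)$, Theorem \ref{cauchy} therefore yields
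\begin{equation}\label{eqn:gap}
\nu_n(K\cap L)-ab\geq\Big(\frac\pi2-1\Big)\,a(1-a)\,b(1-b).
\end{equation}
In particular, $\nu_n(K\setminus L)\leq a(1-b)$ and $\nu_n(L\setminus K)\leq b(1-a)$.

Every probability measure $\mu$ satisfies
\begin{equation}\label{eqn:table}
\mu(K\cap L)-\mu(K)\mu(L)=\mu(K\cap L)\,\mu(K^c\cap L^c)-\mu(K\setminus L)\,\mu(L\setminus K).
\end{equation}
Applying this to $\nu_n$ and using (\ref{eqn:gap}), we get
\begin{equation}\label{eqn:odds}
\nu_n(K\cap L)\,\nu_n(K^c\cap L^c)\geq\frac\pi2\,\nu_n(K\setminus L)\,\nu_n(L\setminus K).
\end{equation}
Since $(\sup w)^2\leq\frac\pi2(\inf w)^2$, the right-hand side of (\ref{eqn:table}) is non-negative for $\mu=w\,\nu_n$.

For orthogonal strips with $a=b\to0$, we have $\nu_n(K\cap L)\sim\frac\pi2a^2$. So the constant in (\ref{eqn:odds}) is attained in the limit. Given $M>\sqrt{\pi/2}$, take such strips with $a$ small, and let $w$ be a multiple of the function which equals $M$ on $K\,\triangle\,L$ and $1$ elsewhere. Then (\ref{eqn:table}) is negative.
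\fin

\section{Epilogue}\label{epi}

\subsection{Measures of Bounded Support}\label{bounded}

Theorem \ref{main} does not extend to all radial laws. Let $n\geq3$, and let $\mu$ be a radial probability measure whose support has outer radius $\rho<\infty$. Let $P=\{|x_1|\leq p\}$ and $Q=\{|x_2|\leq q\}$, where $p^2+q^2<\rho^2$. Then the pair $(P,Q)$ is not a minimiser.

Indeed, for small $t\in(0,q)$ consider the cylinder $Z=\{|x|^2-x_2^2\leq\rho^2-t^2\}$. Points of the support outside $Z$ satisfy $|x_2|<t$. They therefore lie in $Q$, and $\mu(Z)>\mu(P)$ if $t$ is small enough. The set $P\setminus Z$ is a neighbourhood of $\rho e_3$, so it has positive measure. Hence there is $p'>p$ such that $K=\{|x_1|\leq p'\}\cap Z$ satisfies $\mu(K)=\mu(P)$. The open set $\{p<|x_1|<p',\ |x_2|>q\}$ meets the sphere of radius $\rho$. It follows that $\mu(K\setminus Q)>\mu(P\setminus Q)$, and so $\mu(K\cap Q)<\mu(P\cap Q)$.

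\subsection{The Planar Strip Criterion}\label{criterion}

To a radial probability measure $g(|x|)\,dx$ on $\R^n$, associate the planar probability measure
\[
\omega=\tfrac12(n-1)\kappa_{n-1}\,|y|^{n-2}\,g\big(\sqrt{x^2+y^2}\big)\,dx\,dy.
\]
Here $\kappa_j=\pi^{j/2}/\Gamma(1+j/2)$ is the volume of the unit ball of $\R^j$. Theorem 1 of \cite{mem} asserts, for $n\geq4$, that the correlation property follows from the condition
\begin{equation}\label{eqn:test}
\omega(S\cap T)\geq\omega(S)\,\omega(T)\quad\text{for all strips }S\subset\R^2\text{ and all }T=\{|y|\leq h\}.
\end{equation}

\emph{Remark}:

In (\ref{eqn:test}), the strip $T$ runs along the line where the weight vanishes. This is the condition verified for the Gaussian measure in Section 7 of \cite{mem}. The wording of the theorem there also allows the reading $T=\{|x|\leq h\}$. No continuous bounded density satisfies that version. Indeed, for such a $T$ and a fixed oblique direction of $S$, with both half-widths equal to $h\to0$, the left-hand side is $O(h^n)$ and the right-hand side is at least a constant times $h^2$.

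\begin{theo}\label{counter}
For every $n\geq4$ there is a radial probability measure on $\R^n$, with a continuous, positive and radially decreasing density, which satisfies (\ref{eqn:test}) and does not have the correlation property.
\end{theo}

\emph{Proof of Theorem \ref{counter}}:

The sequence $\kappa_j$ is strictly log-concave, and $\kappa_0=1$. Since $n\geq4$, we can choose $t$ with
\[
\frac{\kappa_n}{\kappa_2\kappa_{n-2}}<t<\frac{\kappa_n}{\kappa_1\kappa_{n-1}}<1.
\]
Let $K=\{x_1^2+x_2^2\leq\beta^2\}$ and $L=\{x_3^2+\dots+x_n^2\leq\beta^2\}$. Call $\mu(K\cap L)/(\mu(K)\mu(L))$ the \emph{ratio} of a measure $\mu$. For the uniform probability measure on $B$, the ratio tends to $\kappa_n/(\kappa_2\kappa_{n-2})$ as $\beta\to0$. Fix $\beta$ for which it is less than $t$.

Consider the probability density $g_0(|x|)=N^{-1}(1-|x|^2)_+^\tau$. As $\tau\to0$, it tends in $L^1$ to the uniform density on $B$, and $N\to\kappa_n$. Fix $\tau>0$ so small that its ratio is less than $t$ and
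\[
\theta:=\frac N{2\kappa_{n-1}}>t.
\]
Let $g_1(|x|)$ be the centred Gaussian density with covariance $\sigma^2\mathrm{Id}$, where $\sigma\geq1$, and set
\[
g=tg_0+(1-t)g_1.
\]
As $\sigma\to\infty$, the Gaussian masses of $K$ and $L$ tend to $0$. So the ratio of $g$ tends to the ratio of $g_0$ divided by $t$, which is less than $1$. Thus the correlation property fails for large $\sigma$. It fails for bounded sets too, as one sees by intersecting $K$ and $L$ with a large ball.

We now check (\ref{eqn:test}) for large $\sigma$. Let $\omega_0,\omega_1$ be the planar measures associated with $g_0,g_1$, so that $\omega=t\omega_0+(1-t)\omega_1$. Put $\Delta_i=\omega_i(S\cap T)-\omega_i(S)\omega_i(T)$. Then
\begin{equation}\label{eqn:cov}
\begin{split}
\omega(S\cap T)-\omega(S)\omega(T)={}&t\Delta_0+(1-t)\Delta_1\\
&+t(1-t)\big(\omega_0(S)-\omega_1(S)\big)\big(\omega_0(T)-\omega_1(T)\big).
\end{split}
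\end{equation}
We need three estimates.
\begin{itemize}
\item \emph{$\Delta_1\geq0$.} Under $\omega_1$, the coordinate $x$ is Gaussian and independent of $y$. By Pr\'ekopa's theorem, the conditional probability of $S$ given $y$ is an even log-concave function of $y$. It is therefore non-increasing in $|y|$, and the estimate follows.

\item \emph{If $h<1$, then $\Delta_0\geq(\theta-1)\,\omega_0(S)\,\omega_0(T)$.} The function
\[
\ell(y)=\int\mathbf 1_S(x,y)\,g_0\big(\sqrt{x^2+y^2}\big)\,dx
\]
is even and log-concave, and it vanishes for $|y|\geq1$. Hence
\[
\frac{\omega_0(S\cap T)}{\omega_0(S)}=\frac{\int_0^h\ell(y)\,y^{n-2}\,dy}{\int_0^1\ell(y)\,y^{n-2}\,dy}\geq h^{n-1}.
\]
On the other hand, $\omega_0(T)\leq2\kappa_{n-1}h^{n-1}/N=h^{n-1}/\theta$.

\item \emph{Every strip $U$ of half-width $k<1$ satisfies $\omega_1(U)\leq(C/\sigma)\,\omega_0(U)$, where $C=C(n,\tau)$.} Choose orthonormal coordinates $(u,v)$ with $U=\{|u|\leq k\}$ and $y=u\cos\alpha+v\sin\alpha$, where $0\leq\alpha\leq\pi/2$. Put $M=k\cos\alpha+\sin\alpha$. On the rectangle $[k/4,k/2]\times[1/4,1/2]$ we have $y\geq M/4$ and $g_0\geq2^{-\tau}/N$. So $\omega_0(U)\geq c\,kM^{n-2}$. On $U$ we have $|y|\leq M(1+|v|)$, so
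\[
\omega_1(U)\leq C'kM^{n-2}\sigma^{-n}\int_\R(1+|v|)^{n-2}e^{-v^2/(2\sigma^2)}\,dv\leq\frac{C''kM^{n-2}}\sigma.
\]
\end{itemize}
Let $\sigma\geq C$. A strip of half-width at least $1$ has full $\omega_0$-measure. With the third estimate, this shows that $\omega_0(U)\geq\omega_1(U)$ for every strip $U$.

If $S$ or $T$ has half-width at least $1$, then $\Delta_0=0$ and all the terms on the right of (\ref{eqn:cov}) are non-negative. Otherwise (\ref{eqn:cov}) is at least
\[
t\,\omega_0(S)\,\omega_0(T)\,\Big(\theta-1+(1-t)(1-C/\sigma)^2\Big).
\]
The last factor does not depend on the strips, and it tends to $\theta-t>0$ as $\sigma\to\infty$. This proves (\ref{eqn:test}) for large $\sigma$.
\fin

In particular, the equivalence between (\ref{eqn:test}) and the correlation property, conjectured in \cite{mem}, is false for every $n\geq4$.

\subsection{A Remaining Question}

In Theorems \ref{main} and \ref{perturb}, our constants depend on $\varepsilon$. We have not proved that a single $n_0$, or a single $\eta$, works for all values of the two measures. Theorem \ref{mixture} needs no such restriction, and it would be interesting to know whether Theorem \ref{main} does.

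\end{document}
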